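Claude

*Autonomous unpublished manuscript*

Statistics

# Note on the existence of a density for functional data

*Note sur l'existence d'une densité pour des données fonctionnelles*

## Abstract

Nonparametric functional statistics often assumes that the probability of a small ball is asymptotically the product of a function of its centre and a function of its radius. We prove that, for a log-concave law on a separable Hilbert space, this holds on a set of centres of positive probability if and only if the law is finite-dimensional. No condition is placed on the eigenvalues, and the scores may be dependent. For infinite-dimensional Gaussian laws on a separable Banach space, even two-sided bounds by a common function of the radius hold only on a null set. Smoothness is not the obstruction: we construct a law on $\ell^2$, equivalent to its translates by all finitely supported vectors, which factorizes almost everywhere.

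## Résumé

Pour une loi log-concave sur un espace de Hilbert séparable, les probabilités de petites boules se factorisent sur un ensemble de probabilité positive si et seulement si la loi est de dimension finie. Pour une loi gaussienne de dimension infinie sur un espace de Banach séparable, même un encadrement par une fonction commune du rayon n'a lieu que sur un ensemble négligeable. Il existe cependant une loi sur $\ell^2$, quasi invariante par les translations à support fini, qui se factorise presque partout.

## Version française abrégée

Soit $X$ une variable aléatoire de loi $\mu$, et soit $\phi(x,r)=\mathbb P(\|X-x\|<r)$. On dit que $\mu$ se factorise sur $S$ s'il existe des fonctions strictement positives $f$ et $\Phi$ telles que $\phi(x,r)\sim f(x)\Phi(r)$ quand $r\to0$, pour tout $x\in S$. Nous cherchons à savoir si $S$ peut être de probabilité positive.

**Théorème 1.** *Une loi log-concave sur un espace de Hilbert séparable se factorise sur un ensemble de probabilité positive si et seulement si elle est portée par un sous-espace affine de dimension finie.*

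La preuve utilise deux théorèmes de Klartag et Lehec, celui de l'hyperplan et celui de la couche mince.

## 1. Introduction

Let $X$ be a random variable with law $\mu$ in a separable Banach space $\mathcal F$, and put
$$\phi(x,r)=\mu(B(x,r))=\mathbb P(\|X-x\|<r).$$
We say that $\mu$ *factorizes* on a Borel set $S$ if there are a positive function $\Phi$ and a Borel function $f:S\to(0,\infty)$ such that
$$\frac{\phi(x,r)}{\Phi(r)}\longrightarrow f(x)\quad\text{as } r\to0,\qquad x\in S. \tag{1}$$
If the convergence holds in $\mu$-measure on $S$, we say that $\mu$ factorizes *in probability* on $S$. In $\mathbb R^n$, with $\Phi(r)$ the volume of the ball, $f$ is the usual density. In general, $-\log f$ is an Onsager–Machlup function on $S$.

Property (1) replaces the density in much of functional statistics. It appears in Gasser, Hall and Presnell [9] for the mode, in Masry [14] for regression under mixing, and in Laïb and Louani [12] for functional ergodic data. Ferraty, Kudraszow and Vieu [7] estimate $f$ itself. Uniform consistency results such as those of Ferraty et al. [8] use the two-sided variant $C\Phi(r)\le\phi(x,r)\le C'\Phi(r)$. In their study of recursive conditional quantiles, Benziadi, Laksaci and Tebboune [2] avoid (1), observing that it needs a bounded Onsager–Machlup function. Their remark leads to our question: can (1) hold, for some choice of $\Phi$, at the curves that are actually observed?

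The known results give only partial information. For an infinite-dimensional centred Gaussian law and the particular choice $\Phi(r)=\phi(0,r)$, (1) holds on the Cameron–Martin space, which is a null set. Ayanbayev et al. [1] extend this computation to product laws. Delaigle and Hall [5] argue that a density does not exist in general, and propose a substitute when the principal component scores are independent. Bongiorno and Goia [3] obtain approximate factorizations that involve a growing number of scores. On the other hand, Dereich and Lifshits [6] show for Gaussian laws that $\log\phi(X,r)$ is almost surely equivalent to a deterministic function. Some singular laws also factorize exactly: in a Hilbert space, $\sum_i\pm a_ie_i$, with independent fair signs and orthonormal $e_i$, does so by symmetry. In $\mathbb R^n$, property (1) belongs to the theory of densities of Preiss [16].

Our main result settles the question for all log-concave laws on a Hilbert space: factorization on a set of positive probability forces finite dimension. The proof relies on the slicing and thin-shell theorems of Klartag and Lehec [10,11]. A second, softer argument gives a stronger conclusion for Gaussian laws and many product laws, in any norm. One might then expect that no smooth infinite-dimensional law factorizes almost everywhere. Our third result shows that this is false.

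Section 2 fixes the setting, Section 3 contains the theorems, and Section 4 draws consequences for functional ergodic data. The lemmas are proved in the Appendix.

## 2. The log-concave framework

A law is *finite-dimensional* if it is carried by a finite-dimensional affine subspace. It is *log-concave* if, for all compact sets $A,B$ and all $0<t<1$,
$$\mu\big(tA+(1-t)B\big)\ge\mu(A)^t\mu(B)^{1-t}. \tag{2}$$
Examples are Gaussian laws, series with independent uniform or Laplace coefficients, and any of these conditioned on a convex constraint of positive probability. A semi-metric $d(x,y)=\|Q(x-y)\|$, with $Q$ a bounded linear map, is treated by replacing $X$ with $QX$.

We use the following classical facts (Borell [4], Brascamp and Lieb [17]).

- **(F1)** Log-concavity is preserved by products, continuous affine maps, weak limits, conditioning on convex sets, and bounded continuous log-concave weights. A log-concave law on $\mathbb R^n$ has a log-concave density on the affine hull of its support. If $\mu$ is log-concave, so are the functions $\phi(\cdot,r)$ and $x\mapsto\int e^{-\lambda\|x-y\|^2}\mu(dy)$.
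- **(F2)** Log-concave laws have moments of all orders. If a real log-concave variable satisfies $\mathbb P(|\xi|>t)\le1/4$, then $\|\xi\|_4\le Ct$.
- **(F3)** A law on $\mathbb R$ which is $e^{-\lambda s^2}$ times a log-concave measure has variance at most $1/(2\lambda)$.

We also need the two theorems of Klartag and Lehec. In both, $C$ does not depend on $n$.

- **(F4)** (Slicing [10].) A log-concave density on $\mathbb R^n$ with covariance matrix $\Sigma$ is bounded by $C^n(\det\Sigma)^{-1/2}$.
- **(F5)** (Thin shell [11].) A centred log-concave vector $W$ in $\mathbb R^n$ with covariance $\tau I$ satisfies $\operatorname{Var}(\|W\|^2)\le Cn\tau^2$.

The bound (F5) remains true when the covariance is at most $\tau I$. Indeed, add an independent centred Gaussian vector $N$ that raises the covariance to $\tau I$, and note that $\mathbb E(\|W+N\|^2\mid W)-\|W\|^2$ is constant.

## 3. Hypotheses and results

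The letters $c$ and $C$ denote positive absolute constants, and $X'$ is an independent copy of $X$. We use the following hypotheses.

**(H1)** $\mathcal F$ is a Hilbert space.

**(H2)** $\mu$ is log-concave.

**(H3)** There are $e_i\in\mathcal F$ and $\ell_i\in\mathcal F^*$, $i\ge1$, with $\ell_i(e_j)=\delta_{ij}$, such that:

(i) the variables $\xi_i=\ell_i(X)$ are i.i.d. with an almost everywhere continuous density $p$, and $p(\xi_1)$ is not almost surely constant;

(ii) for each $N$, the vector $(\xi_1,\dots,\xi_N)$ is independent of $X-\sum_{i\le N}\xi_ie_i$.

Every centred infinite-dimensional Gaussian law satisfies (H3): choose the $\xi_i$ orthonormal in $L^2$ and put $e_i=\mathbb E(\xi_iX)$. Centring does not affect the conclusions below.

**Theorem 1.** *Assume (H1) and (H2).*

*(i) If $\mu$ factorizes, even in probability, on a set of positive measure, then $\mu$ is finite-dimensional. Conversely, if $\mu$ is finite-dimensional, it factorizes on a set of full measure.*

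*(ii) There is an absolute constant $c_0>0$ such that, whenever $\mu$ is infinite-dimensional,*
$$\mathbb P\left(\left|\log\frac{\phi(X,r)}{\phi(X',r)}\right|>c_0\right)>c_0\quad\text{for arbitrarily small values of } r.$$

**Theorem 2.** *Under (H3), for every positive function $\Phi$,*
$$\limsup_{r\to0}\frac{\phi(X,r)}{\Phi(r)}\in\{0,\infty\}\quad\text{a.s.}$$
*Moreover, $|\log\phi(X,r)-\log\phi(X',r)|\to\infty$ in probability as $r\to0$.*

**Theorem 3.** *There is a law $\mu$ on $\ell^2$ which is equivalent to each of its translates by a finitely supported vector, and which factorizes on a set of full measure.*

The law in Theorem 3 therefore has full support. Any finite set of its coordinates has, given all the others, a conditional law equivalent to Lebesgue measure.

Theorem 1 rests on the next proposition. For $h\ge0$ with $0<\int h\,d\mu<\infty$, write
$$\Delta_\mu(h)=\int\Big|\frac{h}{\int h\,d\mu}-1\Big|\,d\mu .$$

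**Proposition 1.** *There is an absolute constant $\varepsilon_0\in(0,1)$ such that, under (H1) and (H2), every infinite-dimensional $\mu$ satisfies $\limsup_{r\to0}\Delta_\mu(\phi(\cdot,r))\ge\varepsilon_0$.*

**Proof of Proposition 1.** Suppose that this upper limit is smaller than some $\varepsilon\le1/100$. We bound $\varepsilon$ from below. Put
$$L_\lambda(x)=\int e^{-\lambda\|x-y\|^2}\mu(dy)=\int_0^\infty\phi(x,r)\,2\lambda re^{-\lambda r^2}dr,\qquad Z(\lambda)=\int L_\lambda\,d\mu .$$
For every $\delta>0$,
$$\Delta_\mu(L_\lambda)\le\sup_{r<\delta}\Delta_\mu(\phi(\cdot,r))+\frac{2e^{-\lambda\delta^2}}{Z(\lambda)},\qquad Z(\lambda)\ge e^{-\lambda\delta^2/4}\,\mathbb P(\|X-X'\|<\delta/2).$$
Hence there is $\lambda_0>0$ such that
$$\Delta_\mu(L_\lambda)\le\varepsilon\quad\text{for all }\lambda\ge\lambda_0. \tag{3}$$

Let $\mathbb P_\lambda$ be the law of a pair $(Y,Y')$ with density $e^{-\lambda\|y-y'\|^2}/Z(\lambda)$ relative to $\mu\otimes\mu$, and set $U=Y-Y'$. The pair is exchangeable and log-concave, so $U$ is centred and log-concave.

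Let $\sigma_1^2\ge\sigma_2^2\ge\dots>0$ be the nonzero eigenvalues of the covariance operator of $\mu$. For $b\in\mathbb Z$, let *block $b$* be the set of indices $i$ with $2^{-b-1}<\sigma_i^2\le2^{-b}$, and let $n_b$ be its size. By (F2), $\sum_bn_b2^{-b}<\infty$. We have the three lemmas below.

**Lemma 1.** *Under (3), for $\lambda\ge\lambda_0$ and every unit vector $e$, with $\sigma^2=\operatorname{Var}\langle e,X\rangle$,*
$$\mathbb E_\lambda\langle e,U\rangle^2\le\min\Big\{\frac1{2\lambda},\ C\sigma^2,\ C\varepsilon^{1/4}\Big(\sigma^2+\frac{\sigma}{\sqrt\lambda}\Big)\Big\}.$$

**Lemma 2.** *Under (3), if $\sup_bn_b2^{-b/4}<\infty$, then $\varepsilon\ge c$.*

**Lemma 3.** *Under (3), if $\sup_bn_b2^{-b/4}=\infty$, then $\varepsilon\ge c$.*

Lemma 1 says that the two points nearly agree in a direction of variance about $1/\lambda$. Lemmas 2 and 3 show that this cannot happen in all such directions. They cover every spectrum, and the proposition follows. ∎

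**Proof of Theorem 1.** We pass from probability to mean by the following lemma.

**Lemma 4.** *Let $\mu$ be log-concave and let $h\ge0$ be a log-concave Borel function. If $\mu(|\log h|\le\varepsilon)\ge1-\varepsilon$, where $0<\varepsilon\le1/10$, then $\Delta_\mu(h)\le20\varepsilon$.*

Take $c_0=\varepsilon_0/21$. Suppose that (ii) fails. By Fubini's theorem, for each small $r$ there is $x'$ such that Lemma 4 applies to $h=\phi(\cdot,r)/\phi(x',r)$ with $\varepsilon=c_0$. This contradicts Proposition 1.

For (i), suppose that (1) holds in probability on $S$, with $\mu(S)>0$. Choose $a\in\mathbb R$ such that
$$S_1=\{x\in S:|\log f(x)-a|\le c_0/2\}$$
has positive measure. In an orthonormal basis, choose for each coordinate a countable dense set of values that are not atoms of that coordinate. Cut $\mathcal F$ successively along the corresponding hyperplanes. Up to null sets, this gives finite partitions into open convex cells, and these partitions generate the Borel $\sigma$-field.

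By martingale convergence, there is a cell $D$ of positive measure such that $\nu=\mu(\cdot\mid D)$ satisfies $\nu(S_1)\ge1-c_0/2$. The law $\nu$ is log-concave. For $x\in D$ and all small $r$, we have $\nu(B(x,r))=\phi(x,r)/\mu(D)$. So, for all small $r$, Lemma 4 applies to $\nu$ and
$$h(x)=\frac{\mu(D)\,\nu(B(x,r))}{e^a\Phi(r)}$$
with $\varepsilon=c_0$. By Proposition 1, $\nu$ is finite-dimensional.

Thus $\mu$ charges an affine subspace of some finite dimension $n$. If $\mu$ had $n+1$ nonzero eigenvalues, the corresponding scores would have a joint density by (F1), which is impossible. So $\mu$ is finite-dimensional.

Conversely, a log-concave law of dimension $n$ has a continuous positive density on the relative interior of its support. There (1) holds with $\Phi(r)=r^n$. ∎

**Proof of Theorem 2.** We use the translation argument familiar from the computation of Onsager–Machlup functions (see [1]). Fix $N$. Write
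$$X=\sum_{i\le N}\xi_ie_i+W,\qquad \xi=(\xi_1,\dots,\xi_N),\qquad p_N(s)=\prod_{i\le N}p(s_i),$$
and define
$$g(w,r)=\int_{\mathbb R^N}\mathbb P\Big(\Big\|\sum_{i\le N}t_ie_i+W-w\Big\|<r\Big)dt .$$
Let $x=\sum_{i\le N}s_ie_i+w$, where $\ell_i(w)=0$ for $i\le N$. Then $\phi(x,r)$ is the same integral with the additional factor $p_N(s+t)$. The integrand vanishes unless $|t_i|\le\|\ell_i\|r$ for every $i\le N$. Therefore, almost surely,
$$\phi(X,r)=\big(p_N(\xi)+o(1)\big)\,g(W,r)\quad\text{as } r\to0. \tag{4}$$

The variable $\log p_N(\xi)$ is independent of $W$, and it is a sum of $N$ nondegenerate i.i.d. terms. By the Kolmogorov–Rogozin inequality [15], for each $M$,
$$q_N(M):=\sup_a\mathbb P(|\log p_N(\xi)-a|\le M)\longrightarrow0\quad\text{as } N\to\infty.$$
By (4), the upper limit in the theorem is $p_N(\xi)$ times a function of $W$. It therefore lies in $[e^{-M},e^M]$ with probability at most $q_N(M)$. Conditioning on $(W,X')$ likewise gives
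$$\limsup_{r\to0}\mathbb P\big(|\log\phi(X,r)-\log\phi(X',r)|\le M\big)\le q_N(M+1).$$
Now let $N\to\infty$. ∎

**Proof of Theorem 3.** We repeatedly thicken a sphere, and hide the added thickness as one coordinate of a small sphere of much higher dimension.

Let $n\ge1$ and $d\ge2$, and let $\mathcal R\subset(0,\infty)$ be finite. Denote by $\mathfrak s_R$ the uniform law on the sphere of radius $R$ in $\mathbb R^d$. A law on $\mathbb R^n\times\mathbb R^d$ is *of type* $(n,d,\mathcal R)$ if it has the form
$$\nu=\sum_{R\in\mathcal R}p_R(u)\,du\otimes\mathfrak s_R,$$
where each $p_R\ge0$ is almost everywhere continuous. Such a law charges no sphere of $\mathbb R^{n+d}$. Put $m=n+d-1$. Let $x=(u,R\theta)$ with $|\theta|=1$, and suppose that $p_R$ is continuous and positive at $u$. This is the case for $\nu$-almost every $x$. Then
$$\nu(B(x,r))=a_x(r)\,r^m,\quad\text{with } a_x \text{ continuous and positive on }[0,\infty). \tag{5}$$

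**Lemma 5.** *Let $\nu$ be of type $(n,d,\mathcal R)$ and let $0<\varepsilon<1/2$. There exist $d'\ge2$, a law $\kappa$ on $\{(t,w)\in\mathbb R\times\mathbb R^{d'}:|t|\le1,\ |w|\le1\}$, and a continuous function $\chi:(0,\infty)\to(0,1]$, such that $\chi(s)/s^{d'}$ has a finite positive limit at $0$ and the following holds. For all small $\rho>0$, the map*
$$\Psi\big((u,R\theta),(t,w)\big)=\big(u,\,(R+\rho t)\theta,\,\rho w\big)$$
*has these two properties.*

*(a) For some finite set $\mathcal R'$, and every law $\nu_0$ of type $(n,d,\mathcal R)$, the image $\Psi(\nu_0\otimes\kappa)$ is of type $(n+d,d',\mathcal R')$.*

*(b) With $\tilde\nu=\Psi(\nu\otimes\kappa)$, on a set of pairs $(x,\omega)$ of $\nu\otimes\kappa$-measure at least $1-2\varepsilon$,*
$$\sup_{0<r\le1}\left|\log\frac{\tilde\nu\big(B(\Psi(x,\omega),r)\big)}{\nu(B(x,r))\,\chi(r/\rho)}\right|\le2\varepsilon .$$

We build laws $\mu_k$ of types $(n_k,d_k,\mathcal R_k)$, with $n_{k+1}=n_k+d_k$, and view them as laws on $\ell^2$. Let $\gamma_k$ be the product of the standard Gaussian law on $\mathbb R^{n_k}$ with the average of the $\mathfrak s_R$, $R\in\mathcal R_k$. Start from the type $(1,2,\{1\})$, with $\mu_1=\gamma_1$ and $\Phi_1(r)=r^2$.

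Given $\mu_k$, apply Lemma 5 with $\varepsilon_k=2^{-k-1}$ and some $\rho_k\le\varepsilon_k$. This gives $\kappa_k,\chi_k,\Psi_k,\tilde\mu_k$ and the next type. Set
$$\mu_{k+1}=(1-\eta_k)\tilde\mu_k+\eta_k\gamma_{k+1},\qquad\Phi_{k+1}(r)=\Phi_k(r)\,\chi_k(r/\rho_k).$$
By (5), $\sup_{r\le1}\gamma_{k+1}(B(y,r))/\tilde\mu_k(B(y,r))$ is finite for $\tilde\mu_k$-almost every $y$. So we can choose $0<\eta_k\le\varepsilon_k$ such that
$$\sup_{r\le1}\left|\log\frac{\mu_{k+1}(B(y,r))}{\tilde\mu_k(B(y,r))}\right|\le\varepsilon_k$$
outside a set of $\tilde\mu_k$-measure at most $\varepsilon_k$.

Realize these laws by a Markov chain with $X_1\sim\mu_1$. With probability $1-\eta_k$, put $X_{k+1}=\Psi_k(X_k,\omega_k)$, where $\omega_k\sim\kappa_k$ is independent of the past. Otherwise *restart*, that is, draw $X_{k+1}$ independently from $\gamma_{k+1}$. Almost surely there are finitely many restarts, and the other steps have length at most $2\rho_k$. Hence $X_k$ converges almost surely in $\ell^2$. Let $X$ be the limit and $\mu$ its law.

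*Equivalence of translates.* Count time $1$ as a restart, and let $\Gamma_k$ be the law of $X$ given that the last restart occurs at time $k$. Then $\mu$ is a mixture of the $\Gamma_k$, with all weights positive.

The maps $\Psi_j$, $j\ge k$, neither use nor change the first $n_k$ coordinates. Let $\tau_{k,R}$ be the limit law of the remaining coordinates when these maps are applied starting from $\mathfrak s_R$. Then $\Gamma_k$ is the product of the Gaussian law on $\mathbb R^{n_k}$ with the average of the $\tau_{k,R}$, $R\in\mathcal R_k$. For $j<k$, Lemma 5(a) shows that $\Gamma_j$ has the form $\sum_Rq_R(u)\,du\otimes\tau_{k,R}$. Thus $\Gamma_j\ll\Gamma_k$.

Let $h$ be finitely supported and let $\mu(A)=0$. For all large $k$, the Gaussian factor gives $\Gamma_k(A+h)=0$. This then holds for all $k$, so $\mu(A+h)=0$. The Gaussian factors also show that $\mu$ charges no sphere.

*Factorization.* Put $F_k(r)=\log[\mu_k(B(X_k,r))/\Phi_k(r)]$. Near $0$, $\Phi_k(r)$ is equivalent to a positive multiple of $r^{n_k+d_k-1}$. So by (5), $F_k$ almost surely extends continuously to $[0,1]$. By construction,
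$$\mathbb P\Big(\sup_{r\le1}|F_{k+1}(r)-F_k(r)|>3\varepsilon_k\Big)\le4\varepsilon_k .$$
By the Borel–Cantelli lemma, $F_k$ almost surely converges uniformly to a continuous function $F$ on $[0,1]$.

The functions $\Phi_k$ decrease to a deterministic limit $\Phi$. Since $\mu$ charges no sphere, almost surely $\mu_k(B(X_k,r))\to\phi(X,r)>0$ for every $r>0$. It follows that $\Phi>0$ on $(0,1]$, and that
$$\phi(X,r)/\Phi(r)=e^{F(r)}\longrightarrow e^{F(0)}\in(0,\infty)\quad\text{a.s.}\qquad∎$$

## 4. Discussions and conclusion

– *On functional ergodic data.* Property (1) involves only the marginal law of the observations. By (F1), a convergent linear series in independent log-concave variables is log-concave. Theorem 1 therefore covers linear functional autoregressions and long-memory linear processes with such innovations.

**Corollary 1.** *Let $X_i=\sum_{j\ge0}A_j\zeta_{i-j}$ converge almost surely in $\mathcal F$, where the $A_j$ are bounded linear operators and the $\zeta_i$ are i.i.d. and log-concave. Define balls by $d(x,y)=\|Q(x-y)\|$, where $Q$ is a bounded linear map into a separable Hilbert space. Then the law of $X_0$ factorizes on a set of positive probability if and only if the covariance operator of $QX_0$ has finite rank.*

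At one fixed curve $x$ of the support, (1) is trivial with $\Phi=\phi(x,\cdot)$. Pointwise theorems that assume it are thus not contradicted. What fails in infinite rank is the existence of a normalization $\Phi$ shared by a positive proportion of curves, and hence of a density $f$ that compares them.

– *On the recursive estimate.* The estimate of [2], with bandwidths $a_i\to0$, is normalized by $n\psi_n(x)=\sum_{i\le n}\phi(x,a_i)$. Under (H3), summing over the bandwidths does not remove the dependence on $x$.

**Corollary 2.** *Under (H3), for any positive deterministic sequences $a_n\to0$ and $b_n\to\infty$, we have $\limsup_n n\psi_n(X)/b_n\in\{0,\infty\}$ almost surely.*

Indeed, (4) and $b_n\to\infty$ show that this upper limit equals $p_N(\xi)\limsup_nb_n^{-1}\sum_{i\le n}g(W,a_i)$. The proof ends as for Theorem 2. For infinite-dimensional Gaussian curves, the choice made in [2] to leave $\phi(x,r)$ unfactorized is therefore necessary.

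– *On the scope of the results.* Suppose that $\mu'$ has a continuous positive density $h$ with respect to $\mu$. Then $\mu'(B(x,r))\sim h(x)\phi(x,r)$ on the support. So Theorem 1(i) and Theorem 2 pass from $\mu$ to $\mu'$. This covers posterior laws with continuous positive likelihoods.

**Remark 1.** Lemma 1 uses the Hilbert structure. We do not know whether Theorem 1 holds for every log-concave law in every norm. For non-Hilbertian norms, our negative results require (H3).

## Appendix

**Proof of Lemma 1.** By (F1), the $\mathbb P_\lambda$-law of $\langle e,U\rangle$ is $e^{-\lambda s^2}$ times a log-concave measure. The first bound is then (F3).

The law of $Y$ is $\nu=(L_\lambda/Z(\lambda))\,\mu$. It is log-concave, and $|\nu(A)-\mu(A)|\le\varepsilon$ for all Borel sets $A$. By Chebyshev's inequality,
$$\nu\{x:|\langle e,x-\mathbb EX\rangle|>3\sigma\}\le\tfrac19+\varepsilon\le\tfrac14 .$$
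Put $\ell(x)=\langle e,x-\mathbb E_\lambda Y\rangle$, and take all $L^p$ norms under $\nu$. By (F2), $\|\ell\|_4\le C\sigma$. This gives the second bound.

For the third bound, set $V=-\log(L_\lambda/Z(\lambda))$. Then $\nabla V=2\lambda D$, where $D(x)=\mathbb E_\lambda(U\mid Y=x)$. The function $V$ is convex by (F1). The function $\lambda\|x\|^2-V(x)$ is also convex, being the logarithm of a Laplace transform. Hence, for $z=(x+y)/2$ and any $w$,
$$2V(z)\le V(x-w)+V(y+w)\le V(x)+V(y)-2\lambda\langle D(x)-D(y),w\rangle+2\lambda\|w\|^2 .$$
Taking $w=(D(x)-D(y))/2$ gives a standard inequality for smooth convex functions:
$$\frac\lambda2\|D(x)-D(y)\|^2\le V(x)+V(y)-2V(z). \tag{6}$$

Let $\eta=\sqrt\varepsilon\le1/10$ and $G=\{|L_\lambda/Z(\lambda)-1|\le\eta\}$. Then $\mu(G)\ge1-\eta$, and $|V|\le2\eta$ on $G$. Put $g=\langle e,D\rangle$ and
$$\alpha=\inf\{s:\mu(G\cap\{g\le s\})>\eta\},\qquad\beta=\sup\{s:\mu(G\cap\{g\ge s\})>\eta\}.$$
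Then $\mu(g\notin[\alpha,\beta])\le3\eta$, and so $\nu(g\notin[\alpha,\beta])\le4\eta$.

Take $s>\alpha$ and $s'<\beta$. The sets $G\cap\{g\le s\}$ and $G\cap\{g\ge s'\}$ contain compact subsets of measure greater than $\eta$. By (2), the set of their midpoints has measure greater than $\eta$, so it meets $G$. For such a triple $x,y,z$, the right side of (6) is at most $8\eta$. Therefore
$$\beta-\alpha\le\delta:=4\sqrt{\eta/\lambda}.$$

By Jensen's inequality, $\|g\|_4\le2\|\ell\|_4\le C\sigma$. Since $\nu(g\in[\alpha,\beta])\ge1/2$, we also have $|\alpha|\le\delta+2\|g\|_4$. Exchangeability and Hölder's inequality now give
$$\mathbb E_\lambda\langle e,U\rangle^2=2\int\ell\,(g-\alpha)\,d\nu\le2\delta\|\ell\|_1+2\|\ell\|_4\|g-\alpha\|_4(4\eta)^{1/2}\le C\sqrt\eta\Big(\frac\sigma{\sqrt\lambda}+\sigma^2\Big).\quad∎$$

**Proof of Lemma 2.** The sequence $n_b2^{-b/3}$ tends to $0$ and has infinitely many nonzero terms. Taking its maximum over a tail, we find arbitrarily large $b$ such that
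$$n_b\ge1,\qquad n_{b+j}\le2^{j/3}n_b\quad(j\ge0).$$
Let $M\ge1$ be an absolute constant, chosen below. Put $\Lambda=M2^{b+1}$, $t_i=\Lambda\sigma_i^2$ and $d=\sum_{b'\le b}n_{b'}$. Then $t_i>M$ for $i\le d$, and $t_i\le M2^{1-j}$ for $i$ in block $b+j$. We take $b$ large enough that $\Lambda>\lambda_0$.

Let $u_i(\lambda)$ be the $\mathbb P_\lambda$-variance of $U$ along the $i$th eigenvector. We have $-(\log Z)'=\sum_iu_i$. By Lemma 1 and the change of variable $s=\lambda\sigma_i^2$,
$$\int_{\lambda_0}^\Lambda u_i(\lambda)\,d\lambda\le\int_0^{t_i}\min\Big\{\frac1{2s},\,C\varepsilon^{1/4}(1+s^{-1/2})\Big\}ds .$$
For $i\le d$, splitting at $s=M$ bounds this by $C\varepsilon^{1/4}M+\frac12\log(t_i/M)$. For $i$ in block $b+j$, $j\ge1$, it is at most $C\varepsilon^{1/4}M2^{-j/2}$. Since $\sum_{j\ge1}n_{b+j}2^{-j/2}\le Cn_b\le Cd$, we obtain
$$-\log Z(\Lambda)\le-\log Z(\lambda_0)+\frac12\sum_{i\le d}\log t_i-\frac d2\log M+C\varepsilon^{1/4}Md. \tag{7}$$

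By (F4), the first $d$ scores of $X$ have a density bounded by $C^d/\prod_{i\le d}\sigma_i$. Discard the other coordinates in the definition of $Z$ and integrate the Gaussian kernel. For an absolute constant $C_1\ge1$, this gives
$$Z(\Lambda)\le C_1^d\prod_{i\le d}t_i^{-1/2}.$$
Compare this with (7), divide by $d$, and let $b\to\infty$, so that $d\to\infty$. We get
$$\tfrac12\log M\le\log C_1+C\varepsilon^{1/4}M .$$
With $M=e^2C_1^2$, this reads $1\le C\varepsilon^{1/4}M$. ∎

**Proof of Lemma 3.** The function $v(j)=\max(j/4,\,3j/2)$ is subadditive on $\mathbb Z$. Given an integer $B$, let $b$ maximize $n_b2^{-v(b-B)}$. The maximum exists because $\sum_bn_b2^{-b}<\infty$. Then
$$n_{b+j}\le2^{v(j)}n_b\quad(j\in\mathbb Z),\qquad n_b2^{-b/4}\ge n_B2^{-B/4}. \tag{8}$$
By hypothesis, we can thus make both $b$ and $n_b$ arbitrarily large.

Let $P_b$ be the projection on the eigenvectors of block $b$, and put $q(\lambda)=\mathbb E_\lambda\|P_bU\|^2$.

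Under $\mathbb P_0=\mu\otimes\mu$, the variable $\|P_bU\|^2$ has mean at least $n_b2^{-b}$. By (F5), its variance is at most $Cn_b4^{-b}$. So it is smaller than $\frac34n_b2^{-b}$ with probability at most $C/n_b$. Since $\mathbb P_{\lambda_0}\le\mathbb P_0/Z(\lambda_0)$, for large $n_b$ we have
$$q(\lambda_0)\ge\tfrac12n_b2^{-b}. \tag{9}$$

Let $\lambda_0\le\lambda\le2^b$ and $s=\lambda2^{-b}$. By Lemma 1, the $\mathbb P_\lambda$-covariance of $P_{b+j}U$ is at most $C\lambda^{-1}\min(s2^{-j},1)\,I$. Also,
$$q'(\lambda)=-\operatorname{Cov}_\lambda\big(\|P_bU\|^2,\|U\|^2\big),\qquad\|U\|^2=\sum_{j\in\mathbb Z}\|P_{b+j}U\|^2 .$$
Apply the Cauchy–Schwarz and Minkowski inequalities, then (F5) in each block, and then (8):
$$|q'(\lambda)|\le\frac{Cn_b2^{-b}}\lambda\sum_{j\in\mathbb Z}2^{v(j)/2}\min(s2^{-j},1)\le\frac{Cn_b2^{-b}}\lambda\,s^{1/8}.$$
Here the terms with $j\ge0$ sum to at most $Cs$, and those with $j<0$ sum to at most $Cs^{1/8}$.

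Integrate this bound and use (9). For a small absolute constant $s_0$, and for large $b$ and $n_b$,
$$q(s_02^b)\ge\tfrac14n_b2^{-b}.$$
But the third bound of Lemma 1 gives $q(s_02^b)\le C\varepsilon^{1/4}(1+s_0^{-1/2})\,n_b2^{-b}$. Hence $\varepsilon\ge c$. ∎

**Proof of Lemma 4.** By (2), the function $F(s)=\mu(h>e^s)$ is log-concave. We have $F(-2\varepsilon)\ge1-\varepsilon$ and $F(\varepsilon)\le\varepsilon$. Hence, for $t\ge0$,
$$F(\varepsilon+t)\le\varepsilon\,9^{-t/(3\varepsilon)}\le\varepsilon e^{-2t}.$$
It follows that
$$\int_{\{h>e^\varepsilon\}}h\,d\mu=e^\varepsilon\Big(F(\varepsilon)+\int_0^\infty e^tF(\varepsilon+t)\,dt\Big)\le2\varepsilon e^\varepsilon .$$
Thus $\int|h-1|\,d\mu\le2\varepsilon e^\varepsilon+(e^\varepsilon-1)+\varepsilon\le5\varepsilon$. Finally, $\Delta_\mu(h)\le10\varepsilon/(1-5\varepsilon)\le20\varepsilon$. ∎

**Proof of Lemma 5.** *Step 1: a sphere with steps.* We replace a sphere by short cylindrical bands, in the manner of the Venetian blind constructions of geometric measure theory.

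Let $T$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{1+d'}$. Let $\Theta$ be independent of $T$ and uniform on the unit sphere of $\mathbb R^{d'}$. With $g_0(t)=\sqrt{1-t^2}$, the point $(T,g_0(T)\Theta)$ is uniform on the first sphere. Let $J(s)$ be the mass, under this uniform law, of a ball of radius $s$ centred on that sphere.

Put $\eta=\varepsilon/8$ and $\tau=\eta\varepsilon/8$. Since $\mathbb ET^2=1/(d'+1)$, we can fix $d'\ge2$ with $\mathbb P(|T|>\tau)\le\varepsilon/2$. Cut $[-1,1]$ into intervals of equal length $\delta\le\tau$. On each interval, let $g$ equal the value of $g_0$ at its midpoint. Let $\kappa$ be the law of $(T,g(T)\Theta)$.

Call $\omega=(t,g(t)\theta)$ *good* if $|t|\le\tau$ and $t$ is at distance at least $\eta\delta$ from the cut points. For small $\delta$, the good points have $\kappa$-measure at least $1-\varepsilon$. We claim that, for small $\delta$,
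$$e^{-\varepsilon}J(s)\le\kappa(B(\omega,s))\le e^\varepsilon J(s)\quad\text{for all good }\omega\text{ and all }s>0. \tag{10}$$

The quantities $\kappa(B(\omega,s))$ and $J(s)$ are the values, for $k=g$ and $k=g_0$ respectively, of
$$\mathbb P\big\{(t-T)^2+(k(t)-k(T))^2+k(t)k(T)|\theta-\Theta|^2<s^2\big\}. \tag{11}$$
We have $|g_0'|\le4\tau$ on $[-2\tau,2\tau]$. For good $\omega$ and $|t'-t|\le\tau/2$, it follows that $|k(t)-k(t')|\le\varepsilon|t-t'|$ for both choices of $k$. For $k=g$, the left side vanishes unless $|t-t'|\ge\eta\delta$, and it is then at most $4\tau(|t-t'|+\delta)\le\varepsilon|t-t'|$.

Let $s\le s_0\le\tau/2$. On the event in (11), $k(t)k(T)=(1+o(1))g_0(t)^2$ uniformly as $s_0,\delta\to0$. The density of $T$ is continuous and positive on $(-1,1)$, and $\mathbb P(|\theta-\Theta|<s)$ is equivalent to a positive multiple of $s^{d'-1}$. So, up to factors $1+o(1)$, both values of (11) lie between the values at $A=1+\varepsilon^2$ and $A=1$ of
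$$\mathbb P\{A(t-T)^2+g_0(t)^2|\theta-\Theta|^2<s^2\}=(1+o(1))\,K(t)A^{-1/2}s^{d'},$$
where $K(t)>0$ does not depend on $A$. Their logarithms therefore differ by at most $\varepsilon^2/2+o(1)$. This proves (10) for $s\le s_0$, when $s_0$ and $\delta$ are small.

Now fix $s_0$. With $\gamma=\|g-g_0\|_\infty$, we have $J(s-2\gamma)\le\kappa(B(\omega,s))\le J(s+2\gamma)$. Since $\gamma\to0$ as $\delta\to0$, uniform continuity of $J$ gives (10) for $s\ge s_0$.

*Step 2: the type of the image.* For small $\rho$, the shells $\big||y|-R\big|\le\rho$, $R\in\mathcal R$, are disjoint and avoid the origin of $\mathbb R^d$. Condition on the value of $g(T)$. The last block of $\Psi$ is then uniform on the sphere of radius $\rho g(T)$, and independent of the first two blocks. Polar coordinates show that these two blocks have an almost everywhere continuous density on $\mathbb R^{n+d}$. This is (a), with $\mathcal R'=\rho\,g([-1,1])$.

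*Step 3: masses of balls.* Let $x=(u,R\theta)$, $x'=(u',R'\theta')$, $\omega=(t,w)$ and $\omega'=(t',w')$. The squared distance between $\Psi(x,\omega)$ and $\Psi(x',\omega')$ is
$$|u-u'|^2+(R+\rho t)(R'+\rho t')|\theta-\theta'|^2+\big(R-R'+\rho(t-t')\big)^2+\rho^2|w-w'|^2 .$$
Since $\mathcal R$ is finite, this equals $(1+O(\rho))\big(|x-x'|^2+\rho^2|\omega-\omega'|^2\big)$ uniformly. Hence $\tilde\nu(B(\Psi(x,\omega),r))$ lies between $H((1-O(\rho))r)$ and $H((1+O(\rho))r)$, where
$$H(r)=\int\nu\Big(B\big(x,(r^2-\rho^2|\omega-\omega'|^2)_+^{1/2}\big)\Big)\kappa(d\omega').$$
When the inner radius is positive, it differs from $r$ by at most $3\rho$. By (5), for $\nu$-almost every $x$, uniformly in $r\le2$ as $\rho\to0$,
$$H(r)=(1+o(1))\,a_x(r)\,r^m\,\chi_\omega(r/\rho),$$
where
$$\chi_\omega(s)=\int\Big(1-\frac{|\omega-\omega'|^2}{s^2}\Big)_+^{m/2}\kappa(d\omega')=\int_0^1\kappa(B(\omega,sy))\,my(1-y^2)^{m/2-1}dy .$$

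Define $\chi(s)$ by the last integral, with $J(sy)$ in place of $\kappa(B(\omega,sy))$. By (10), $|\log(\chi_\omega/\chi)|\le\varepsilon$ for good $\omega$. The function $\chi$ is continuous, with values in $(0,1]$. It is equivalent to a positive multiple of $s^{d'}$ at $0$ and tends to $1$ at infinity. So $\chi((1+O(\rho))s)/\chi(s)\to1$ uniformly in $s$.

Thus, for almost every $x$ and every good $\omega$, the supremum in (b) has upper limit at most $\varepsilon$ as $\rho\to0$. Fatou's lemma gives (b). ∎
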